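# Stationarity and Uniqueness for the Softplus Negative Binomial INGARCH Model Beyond the Contraction Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the softplus negative binomial INGARCH(1,1) model with coefficients of arbitrary sign and size. For $\alpha_1\ne0$, a stationary solution exists if and only if $E\ln(\alpha_1G+\beta_1)^+<0$, where $G$ is the gamma mixing variable. Throughout this region the solution is unique and ergodic, except possibly for countably many values of the intercept. No bound on $|\beta_1|$ and no condition on the Lyapunov exponent of the intensity recursion is imposed. The sign of that exponent decides whether the intensity is a function of the past counts. When it is negative or zero, there are no exceptional intercepts.

## 1. Introduction

INGARCH models describe a count time series through a recursion for its conditional mean. The softplus link of Weiß et al. (2022) allows negative coefficients in this recursion, and a negative binomial conditional law allows strong overdispersion. Andrews and Balakrishna (2025) combined the two. Using the theory of Doukhan and Neumann (2019), they obtained a stationary ergodic solution with finite mean when $\alpha_1^++\beta_1^+<1$ and $|\beta_1|<1$. They also gave a sufficient condition for a finite variance.

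The closest later work is Lu and Zhu (2026). They treat conditional laws whose variance is proportional to the mean, which excludes the fixed-size negative binomial law used here. For their laws they prove existence whenever $\alpha_1+\beta_1<1$, and they settle existence and uniqueness in the strip $|\beta_1|<1$.

All these uniqueness results rely on the contraction supplied by $|\beta_1|<1$. Outside the strip, two intensities driven by the same counts can separate exponentially fast. Minorization is not available either, because each state has only countably many successors.

In this paper we remove the contraction condition. Theorem 2.1 gives the exact existence and moment regions by drift arguments, with a condition of the type found by Nelson (1990) for GARCH. The main result, Theorem 2.2, classifies the stationary solutions in the whole existence region.

Several ideas in the proofs are borrowed. Section 3 uses the splitting argument of Dubins and Freedman (1966), the likelihood comparison of Elton (1987), the classical filling scheme, and an exchange coupling in the style of Ornstein and Mineka. Section 4 studies affine symmetries of conditional measures in linearizing coordinates, as in Katok and Spatzier (1996), Brown and Rodriguez Hertz (2017) and Alvarez et al. (2022). Our use of exponential separation is inspired by Hochman (2014) and Rapaport (2024). Lemma A.3 is close in spirit to the dual system of Bárány et al. (2025).

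## 2. The softplus INGARCH model

### 2.1 The softplus function

Let $s(z)=\ln(1+e^z)$ and $sp(x)=c\,s(x/c)$, with $c>0$. We use three properties.

1. We have $s(z)=z+s(-z)$, and $\ln s'(z)=z-s(z)$ is concave and 1-Lipschitz.
2. By concavity and Jensen's inequality, $|s(y)-s(z)|\ge|y-z|\sqrt{s'(y)s'(z)}$.
3. The inverse $s^{-1}(w)=\ln(e^w-1)$ maps $\{|\Im w|<\pi\}\setminus(-\infty,0]$ univalently onto $\{|\Im z|<\pi\}$ and preserves the sign of the imaginary part.

### 2.2 The negative binomial model and its stationary solutions

**Definition 2.1.** Fix $n>0$. A *stationary solution* is a strictly stationary process $(X_t,\lambda_t)_{t\in\mathbb Z}$ with
$$\lambda_t=sp(\alpha_0+\alpha_1X_{t-1}+\beta_1\lambda_{t-1}),$$
such that, given $\lambda_t$ and all earlier variables, $X_t$ is negative binomial with size $n$ and mean $\lambda_t$. It is *causal* if $\lambda_t$ is a measurable function of $X_{t-1},X_{t-2},\dots$.

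Andrews and Balakrishna define their model through the past counts, so their solutions are the causal ones. Uniqueness always means uniqueness in law. We assume $\alpha_1\neq0$, since otherwise the recursion is deterministic.

Put $z_t=s^{-1}(\lambda_t/c)$, $a_0=\alpha_0/c$, $a=\alpha_1/c$, $\beta=\beta_1$ and $b=|\beta|$. Then
$$z_{t+1}=F_{X_t}(z_t),\qquad F_x=g+ax,\qquad g=a_0+\beta s .$$
Stationary solutions correspond to invariant laws $\nu$ of this Feller chain. We write $P$ for its kernel and $P_z$ for its law started at $z$.

For a word $u=x_0\dots x_{M-1}$ of nonnegative integers, let $u|t$ be its prefix of length $t$, and set
$$F_u=F_{x_{M-1}}\circ\dots\circ F_{x_0},\qquad p_u(z)=P_z(X_0\dots X_{M-1}=u)>0 .$$
Property 2 gives
$$|F_u(y)-F_u(z)|\ge|y-z|\sqrt{|F_u'(y)F_u'(z)|}.\tag{2.1}$$

Differentiation shows that $|(\ln p_x)'|\le x+c$, and that the count laws at $y$ and $z$ are within $c|y-z|$ in total variation. Let $W_u(z)=\sum_{t<M}(1+c+x_t)|F'_{u|t}(z)|$. Induction on $t$, with Property 1, gives the distortion bound
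$$|y-z|\,W_u(z)\le\tfrac14\ \Longrightarrow\ p_u\text{ and each }|F'_{u|t}|\text{ change by a factor at most 2 from }z\text{ to }y.\tag{2.2}$$

Let $G$ be gamma distributed with shape $n$ and mean 1, and define
$$A=(\alpha_1G+\beta_1)^+,\qquad \gamma=E\ln A,\qquad m(q)=EA^q .$$
Thus $\gamma=-\infty$ as soon as $\alpha_1<0$ or $\beta_1<0$.

Call the model *trapped* if $a<0$, $\beta>1$ and $g$ has a fixed point. If $z_-$ is the smallest fixed point, then $(-\infty,z_-]$ is absorbing and accessible in one step from everywhere. It therefore carries every invariant law, and $g'<1$ in its interior.

Below, $C$ denotes a constant that may change from line to line, and $B(z,r)=[z-r,z+r]$.

**Theorem 2.1.** A stationary solution exists if and only if $\gamma<0$. For every stationary solution and every $q>0$, $EX_t^q<\infty$ if and only if $m(q)<1$ or the model is trapped.

*Proof.* Given $\lambda_0=\lambda$, the count $X_0$ is Poisson with random mean $\lambda G$. Hence $\lambda_1/\lambda-A=O(\lambda^{-1/2})$ in every $L^q$, and
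$$E[\lambda_1^q\mid\lambda_0=\lambda]=m(q)\lambda^q+O(\lambda^{q-\min(q,1)/2}).\tag{2.3}$$
Also, $EX_t^q<\infty$ if and only if $E\lambda_t^q<\infty$.

Suppose $m(q)<1$, and put $V(z)=1+\lambda^q+\varepsilon(z^-)^q$ with $\lambda=cs(z)$. Since $E_z|z_1|^q\le C(1+\lambda^q)$, for small $\varepsilon$ there are $\rho<1$ and a compact interval $K\supset[-1,|a|+1]$ such that
$$PV\le\rho V+C1_K,\qquad V(z)\asymp1+|z|^q.\tag{2.4}$$
So an invariant law exists, and every invariant law integrates $V$. If $\gamma<0$, then $m(q)<1$ for small $q$, which proves existence. In the trapped case $\lambda_t$ is bounded.

Suppose $m(q)\ge1$ and the model is not trapped. Then either $a>0$ or $g(z)>z$ everywhere, so the stationary law of $\lambda_t$ has unbounded support. Choose $q'<q$ close to $q$ with $m(q')\ne1$, and let
$$U=\lambda^q+\operatorname{sgn}(m(q')-1)\lambda^{q'}.$$
By (2.3), $PU>U$ for large $\lambda$. For large $R$, the function $\tilde U=(U-R)^+$ satisfies $P\tilde U\ge\tilde U$, strictly on $\{U>R\}$. Hence $\tilde U$ is not integrable.

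Finally, let $\gamma\ge0$, so that $\alpha_1>0$ and $\beta_1\ge0$. Put $Y=(1+\lambda_1)/(1+\lambda)$, which is at least $1/(1+\lambda)$. Outside an event of polynomially small probability, $A\ge\lambda^{-1/8}$ and $|Y-A|\le\lambda^{-1/4}$. Thus $E|\ln Y|=O(1)$ and $E\ln Y=\gamma+O(\lambda^{-2q})$ for some $q>0$.

If $\gamma=0$, Fatou's lemma and Jensen's inequality also give $\liminf EY^{-q}>1$. So, whether $\gamma$ is zero or positive, $U=\ln(1+\lambda)+(1+\lambda)^{-q}$ satisfies $PU>U$ for large $\lambda$. A stationary sequence $(U(\lambda_t)-R)^+$ would then have integrable increments of positive mean, contrary to the ergodic theorem. ∎

From now on $\gamma<0$. For an ergodic solution, put $S_t=\sum_{0\le i<t}\ln|g'(z_i)|$ and define its *exponent*
$$\chi=\lim_t S_t/t=\ln|\beta_1|+E\ln(1-e^{-\lambda_0/c})\in[-\infty,\infty).$$

**Theorem 2.2.** Let $\alpha_1\ne0$ and $\gamma<0$.

**(a)** If some ergodic solution has $\chi\le0$, then it is the only stationary solution, and it is causal. This occurs whenever $|\beta_1|\le1$, or $\alpha_1\beta_1>0$, or $m(1)\ge1$.

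**(b)** For an ergodic solution with $\chi>0$, the law of $\lambda_t$ is either absolutely continuous or purely atomic. At most one such solution is of the first kind, and it is not causal.

**(c)** For each $(\alpha_1,\beta_1,c)$ there is a countable set $\mathcal E$, independent of $n$, such that the second kind does not occur when $\alpha_0\notin\mathcal E$.

Consequently, **for $\alpha_0\notin\mathcal E$ there is exactly one stationary solution. It is ergodic, and it is causal if and only if $\chi\le0$.**

*Proof.* Since $\gamma<0$, one of three cases holds:

- **(N)** $b\le1$, or the model is trapped;
- **(M)** $a<0$ and $\beta<-1$;
- **(F)** $b>1$, $a\beta<0$, and the model is not trapped.

In case (N) every exponent is negative. In case (M), Result 3.1 gives uniqueness and $\chi\le0$.

In case (F), Jensen's inequality gives $E_z[z_1^-]\ge s(z)E(\alpha_1G+\beta_1)^--|a_0|$, and the expectation on the right is positive. Since $-\ln s'(z)\ge z^-$, a finite exponent forces a finite mean. By Theorem 2.1 and the continuity of $m$,
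$$\text{in case (F),}\quad\chi>-\infty\ \Longrightarrow\ m(1)<1\text{ and (2.4) holds for some }q>1.\tag{2.5}$$

Part (a) now follows from Results 3.2–3.4, part (b) from Results 4.1 and 4.2, and part (c) from Result 4.3. In each case, ergodic decomposition extends uniqueness from ergodic solutions to all stationary solutions. ∎

**Remark 2.1.** We have $\gamma\le\ln m(1)$ and $m(q)\le E(\alpha_1^+G+\beta_1^+)^q$. Taking $q=1,2$ recovers both theorems of Andrews and Balakrishna for $\alpha_1\neq0$. If $\mu=EX_t<\infty$, Property 1 gives the explicit formula
$$\chi=\ln|\beta_1|+\{\alpha_0-(1-\alpha_1-\beta_1)\mu\}/c .$$

**Example 2.1.** Positive exponents occur for every $b>1$. Take $\alpha_1=-\beta_1$, $n=c^2$ and $\alpha_0\in[c^2,2c^2]$, with $c$ large. Then $m(2)\le b^2/n<1$.

The variable $cz_t$ has mean $\alpha_0$ and variance $\sigma^2=b^2(\mu+E\lambda_t^2/n)$, and $E\lambda_t^2\le2(c^2+\alpha_0^2+\sigma^2)$. Hence $\sigma^2=O(c^2)$. Splitting according to whether $cz_t\ge\alpha_0/2$ gives
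$$\mu-\alpha_0=E\,sp(-cz_t)\le ce^{-c/2}+C\sigma^2/c^2=O(1).$$
Thus $\chi=\ln b-O(1/c)>0$. For $\alpha_0\notin\mathcal E$ there is a unique stationary solution but no causal one, although $\alpha_1+\beta_1=0$.

### 2.3 Entropy and causality

Fix an ergodic law $\nu$ and write $\omega=(X_t)_{t<0}$. By (2.4), $X_t$ and $|z_t|$ have a finite moment of some positive order. So they grow subexponentially, and $X_0$ has finite entropy. Put
$$h=H(X_0\mid z_0)>0,\qquad \bar h=H(X_0\mid\omega).$$
Then $\bar h-h=I(X_0;z_0\mid\omega)$. Since the count law determines $z_0$, the solution is causal exactly when $\bar h=h$.

For $u=X_0\dots X_{M-1}$, the Birkhoff and Shannon–McMillan–Breiman theorems give, almost surely,
$$p_u(z_0)=e^{-hM+o(M)},\qquad \textstyle\int p_u\,d\nu=e^{-\bar hM+o(M)}.\tag{2.6}$$
Together with (2.2), this yields
$$\nu\big(B(z_0,1/(4W_u(z_0)))\big)\le e^{-(\bar h-h)M+o(M)}.\tag{2.7}$$
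We also use a fact valid for every law on $\mathbb R$:
$$\nu(B(z,r))\ge r^2\quad\text{for $\nu$-a.e. $z$ and all small $r$}.\tag{2.8}$$

## 3. Solutions with a nonpositive exponent

**Result 3.1.** In case (M) the invariant law is unique, and $\chi\le0$.

*Proof.* Generate the counts from independent uniform variables by the quantile transform. The count law increases stochastically with $z$, so the chain is driven by i.i.d. decreasing maps $\Theta_t$. They satisfy $|\Theta_t(y)-\Theta_t(z)|\ge|g(y)-g(z)|$.

If $\chi>0$, Property 2 shows that two stationary copies with independent starting values and common maps diverge with positive probability. This contradicts tightness, so $\chi\le0$.

Choose $R$ with $g(-R)>-R$. The image of $\mathbb R$ after two steps is bounded. With positive probability, a third step sends it into $(-\infty,-R]$, and a fourth step with zero counts then sends it into $[g(-R),\infty)$. Hence the four-step image lies in each of these two half-lines with probability at least some $\varepsilon>0$.

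The four-step preimage of a half-line is therefore a half-line, $\emptyset$ or $\mathbb R$, and it is one of the last two with probability at least $\varepsilon$. So the Kolmogorov distance $d$ between two invariant laws satisfies $d\le(1-\varepsilon)d$. ∎

**Result 3.2.** In cases (N) and (F), an ergodic law $\nu$ with $\chi<0$ is the only ergodic law.

*Proof.* Let $\nu'$ be ergodic. We first show that $\operatorname{supp}\nu\subset\operatorname{supp}\nu'$. Supports are closed and invariant under every $F_x$, so in case (F) they equal $\mathbb R$ by Lemma A.2.

In case (N) the two supports meet. If $b<1$, both contain the fixed point of $g$. Otherwise both contain $a_0$, which is the limit as $x\to\infty$ of $g(F_x(z))$ if $a<0$, and of $g(g(F_x(z)))$ if $a>0$. Under $\nu$, the stationary sequence $\operatorname{dist}(z_t,\operatorname{supp}\nu')$ is nonincreasing, hence constant, hence zero.

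Now choose a $\nu$-typical point $z$. Since $\chi<0$, there are $R$ and a set $\mathcal W$ of infinite words, of positive $P_z$-probability, along which $\sup_MW_{u|M}(z)\le R$ and the empirical measures converge to $\nu$.

If $|y-z|\le1/(4R)$, then (2.2) gives $P_y\ge\frac12P_z$ on closed subsets of $\mathcal W$, and hence $P_y(\mathcal W)>0$. Along $\mathcal W$ the orbits of $y$ and $z$ are asymptotic. Since $\nu'$ charges these $y$, the ergodic theorem gives $\nu'=\nu$. ∎

**Result 3.3.** In case (F), an ergodic law $\nu$ with $\chi=0$ is the only ergodic law.

*Proof.* Suppose $\nu'\ne\nu$ is ergodic. We accompany a $\nu$-typical path by a second chain, which is restarted whenever it moves too far away. We show that the restarts have both zero and positive frequency.

*Step 1: two potentials.* Choose a bounded Lipschitz $f$ with $\nu f>1$ and $\nu'f<0$. The iterates $v^0=0$, $v^{N+1}=(f+Pv^N)^+$ increase to a function $v_1\ge0$ with $v_1\ge f+Pv_1$. Moreover,
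$$0\le\nu'(v^{N+1}-v^N)=\nu'\big(\max(f,-Pv^N)\big).$$
If $v_1=\infty$ held $\nu'$-a.e., the right side would tend to $\nu'f<0$. So the absorbing set $\{v_1<\infty\}$ has full $\nu'$-measure, and it is dense by Lemma A.2.

In the same way there is $v_2\ge0$, finite $\nu$-a.e., with $v_2\ge1-f+Pv_2$.

Take $q>1$ and $K$ from (2.5). Start the main chain at a point $z_0\in K$ for which $v_2(z_0)<\infty$ and $S_t/t\to0$ almost surely.

For a small $r$, fixed below, choose a finite set $Z\subset\{v_1<\infty\}$ that contains a point at distance in $[r/9,r/3]$ from each point of $K$. Let $T=\max_Zv_1$. The companion starts at such a point of $Z$.

*Step 2: one block.* Suppose the main chain is at $z\in K$ and the companion is at $z'$, with gap $\Delta=|z-z'|=e^{-L}\le r$. Apply Lemma A.1 with a small $\varepsilon\le1/(8\ln b)$. It gives pairs $(u,\tilde u)$ of words of length $M\le\varepsilon L$. Choose weights $\mu_u\le\min(p_u(z),p_{\tilde u}(z))$ with sum $\Delta^\varepsilon$.

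Couple the $M$-step word law from $z$ with itself by putting mass $\mu_u$ on each of $(u,\tilde u)$ and $(\tilde u,u)$, and the rest on the diagonal. The first word drives the main chain. Couple the second word maximally with the word law from $z'$, and use the result to drive the companion.

After time $M$, couple the counts maximally step by step. End the block at the first time $\zeta\ge M$ at which the main chain is in $K$. Each chain has its correct marginal dynamics, and $\zeta=M$ after an exchange.

Let $\mathcal G$ be the event that $\zeta\le L/(4\ln b)$ and no maximal coupling fails. Under common counts the gap at time $t$ is at most $b^t\Delta$. Also, (2.4) gives $E[V(z_{M+j});\zeta>M+j]\le C\rho^j$. Hence
$$\Pr(\mathcal G^c)\le C\Delta^{\kappa_1},\qquad \|\zeta+|S_\zeta|\|_q\le CL,$$
with $\kappa_1>0$ independent of $\varepsilon$. Fix $q'\in(1,\min(q,2))$. Hölder's inequality gives
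$$\|1_{\mathcal G^c}(\zeta+|S_\zeta|+L+2)\|_{q'}\le CL\Delta^{\kappa_2},\tag{3.1}$$
with $\kappa_2\in(0,\frac12)$ independent of $\varepsilon$. Fix $\varepsilon<\kappa_2$.

If $\mathcal G$ fails or the final gap exceeds $r$, *restart* the companion at a point of $Z$ at distance in $[r/9,r/3]$. Let $\Delta^+$ be the gap with which the next block begins.

*Step 3: restarts have zero frequency.* On $\mathcal G$, the final gap is $\Delta\exp(S_\zeta-\xi+O(\Delta^{1/2}))$. Here $\xi=0$ without an exchange, and $\xi$ takes the two values $-\ln(1\pm\theta)$ on the two exchanges of a pair. Thus $|\xi|\le1$ and
$$E\xi=-\sum\mu_u\ln(1-\theta^2)\ge c_\varepsilon^2\Delta^\varepsilon .$$
In all cases,
$$S_\zeta+\ln\Delta-\ln\Delta^+-1_{\rm restart}\ \ge\ Y:=\xi-C\Delta^{1/2}-1_{\mathcal G^c}(|S_\zeta|+L+2).\tag{3.2}$$
By (3.1) we can fix $r$ so small that, in every block and conditionally on the past,
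$$EY\ge0,\qquad E|Y|^{q'}\le C,\qquad E\sum_{t<\zeta}|f(z_t)-f(z_t')|\le CL\Delta^\varepsilon\le\tfrac12.\tag{3.3}$$

Let $\tau_N\ge N$ be the end of block $N$, and let $R_N$ be the number of restarts up to then. The martingale strong law gives $\liminf N^{-1}\sum_{i\le N}Y_i\ge0$. Summing (3.2) up to a block that ends in a restart gives $R_N\le S_{\tau_N}+\ln9+o(N)$. Since $R_N$ is constant between restarts, $R_N=o(\tau_N)$ almost surely.

*Step 4: restarts have positive frequency.* Each $E\tau_N$ is finite, because $\ln(1/\Delta^+)\le L+|S_\zeta|+C$. Optional stopping for $v_1$ and $v_2$ in each block, together with (3.3), gives
$$\tfrac12E\tau_N\le E\sum_{t<\tau_N}\{1-f(z_t)+f(z_t')\}\le v_2(z_0)+T(1+ER_N).$$
So $E\tau_N=O(N)$ and $\liminf ER_N/N>0$. The first bound and Step 3 imply that $R_N/N\to0$ in probability. Since $R_N\le N$, this contradicts the second bound. ∎

**Result 3.4.** An ergodic solution with $\chi\le0$ is causal.

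*Proof.* Here $W_u(z_0)=e^{o(M)}$, so (2.7) and (2.8) give $\bar h=h$. ∎

## 4. Solutions with a positive exponent

Let $\nu$ be ergodic with $\chi>0$, so that we are in case (F). Put $\Phi_k=F_{X_{-k}\dots X_{-1}}$. Then
$$W^*=\sum_{k\ge1}(1+c+X_{-k})/|\Phi_k'(z_{-k})|<\infty\quad\text{a.s.}$$
By (2.2), $B(z_0,1/(8W^*))\subset\Phi_k(\mathbb R)$ for every $k$. Thus, almost surely,
$$z_0\in U_\omega:=\operatorname{int}\textstyle\bigcap_k\Phi_k(\mathbb R).\tag{4.1}$$

For a word $u$ of length $M$, let
$$\Gamma_u=\{y:|F_u'(y)|\ge e^{3\chi M/4},\ |F_u(y)|\le\tfrac12e^{\chi M/4}\}.$$
By (2.1) and the ergodic theorem,
$$\operatorname{diam}\Gamma_u\le e^{-\chi M/2},\qquad z_0\in\Gamma_{X_0\dots X_{M-1}}\text{ for all large }M\text{, a.s.}\tag{4.2}$$
In particular, $z_0$ is a function of $(X_t)_{t\ge0}$.

The following separation lemma is proved in Appendix A.2.

**Lemma 4.1.** There are $k\in\mathbb N$, $Q\ge1$, $\eta>0$ and a set $E_0$ with $\nu(E_0)>3/4$ for which the following holds. Let $N_M(z,j)$ be the least number of intervals of length $e^{-j}$ whose union contains $z_M$ with $P_z$-probability at least $1-1/(8k+8)$. If $M$ is large, $j\ge QM$, and $z^0,\dots,z^k\in E_0$ have mutual distances in $[e^{-j},e^{-QM}]$, then
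$$\max_iN_M(z^i,Qj)\ge e^{\eta M}.$$

### 4.1 Noncausal solutions

**Result 4.1.** If $\bar h>h$, then $\nu$ is absolutely continuous. At most one ergodic law has $\chi>0$ and $\bar h>h$.

*Proof.* *Step 1: linearized conditional laws.* Let $\Sigma=\{0<|\Im\zeta|<\pi b\}$. By Property 3, every $F_u^{-1}$ is univalent on $\Sigma\cup F_u(\mathbb R)$.

For $y\in U_\omega$ put $y_{-i}=\Phi_i^{-1}(y)$. Koebe's distortion theorem shows that $y_{-i}-z_{-i}\to0$ exponentially, locally uniformly in $y$. Hence the limits
$$\Psi(y)=\lim_i\Phi_i'(z_{-i})(y_{-i}-z_{-i}),\qquad \phi(y)=\prod_{i\ge1}\frac{p_{X_{-i}}(y_{-i})}{p_{X_{-i}}(z_{-i})}$$
exist. The function $\phi$ is positive and continuous, and $\Psi'(y)=\prod_ig'(z_{-i})/g'(y_{-i})>0$.

Using a subscript for time shifts, we have $\Psi_1\circ F_{X_0}=g'(z_0)\Psi_0$. The distance from $0$ to the complement of the range of $\Psi_t$ is stationary and is multiplied by $e^{S_t}\to\infty$. Therefore $\Psi(U_\omega)=\mathbb R$.

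Let $\pi_\omega$ be the law of $z_0$ given $\omega$. Define the Radon measure
$$\hat\pi_{\omega,z_0}\propto\Psi_*(\phi^{-1}\pi_\omega),$$
which has $0$ in its support, normalized to give $(1-|t|)^+$ integral one. By Bayes' formula, $\pi_{\omega x}\propto(F_x)_*(p_x\pi_\omega)$. Hence, up to normalization,
$$\hat\pi_{t+1}\text{ is the dilation of }\hat\pi_t\text{ by }g'(z_t).\tag{4.3}$$

*Step 2: symmetries.* Let $\Lambda$ be the closed group of increasing affine maps that preserve $\hat\pi$ up to a constant. Its translation subgroup cannot be $\tau\mathbb Z$ with $\tau>0$, because (4.3) would send the stationary quantity $\tau$ to infinity. By ergodicity, this subgroup is almost surely $\mathbb R$ or almost surely trivial.

In the first case, $\pi_\omega$ is equivalent to Lebesgue measure on $U_\omega$. Then $\nu$ is absolutely continuous, and it is equivalent to Lebesgue measure on some interval. All invariant laws have full support by Lemma A.2, so two such ergodic laws are not mutually singular and must coincide.

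It remains to exclude the second case. There $\Lambda$ is abelian, so it is trivial or has a unique common fixed point. By (4.3) and stationarity, this point is $0$.

Replacing $z_0$ by another typical point $y$ with the same $\omega$ multiplies $\phi$ by a constant. It also composes $\Psi$ with an increasing affine map that sends $\Psi(y)$ to $0$. Since $\Lambda$ fixes $0$, on a set of full measure we obtain
$$\hat\pi_{\omega,y}\text{ is a positive dilation of }\hat\pi_{\omega,z}\ \Longrightarrow\ y=z.\tag{4.4}$$

*Step 3: the future carries little information about $z_M$.* Take two copies of the stationary process that are conditionally independent given
$$\mathcal H=\sigma(\omega,z_0,\lfloor S_M\rfloor,X_M,\dots,X_{M+t-1}).$$
By (4.3), their measures $\hat\pi_{M+t}$ are positive dilations of each other. The logarithm of the dilation factor is at most
$$1+\sum_{i=M}^{M+t-1}|z_i-z_i'|\le1+|z_{M+t}-z'_{M+t}|\,(W^*_{M+t}+W^{*\prime}_{M+t})$$
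in absolute value, by (2.1). This bound is tight.

Consider any weak limit, as $t\to\infty$ with $M$ arbitrary, of the dilation factor and the two triples (past counts, state, $\hat\pi$) at time $M+t$. Each limiting triple has the stationary law, the two pasts agree, and the two measures are positive dilations of each other. By (4.4), $z_{M+t}-z'_{M+t}\to0$ in probability, uniformly in $M$.

Thus the law of $X_{M+t}$ given $\mathcal H$ approaches its law given $z_{M+t}$. Truncating the count and using $H(X_0)<\infty$, we get $H(X_{M+t}\mid\mathcal H)\to h$, uniformly in $M$.

Since $E|S_M|=O(M)$, the variable $\lfloor S_M\rfloor$ has entropy $O(\ln M)$. For $\mathbf X=X_M\dots X_{M+J-1}$, the chain rule and the Markov property give
$$I(z_M;\mathbf X\mid z_0)=H(\mathbf X\mid\omega,z_0)-Jh=o(J)+O(\ln M).\tag{4.5}$$

*Step 4: contradiction.* Eventually $4W_u(z_0)\le(2b)^M$. So (2.7) and $\bar h>h$ provide $\delta\in(0,1]$ and a bounded set $E\subset E_0$, with $\nu(E)>2/3$, on which $\nu(B(z,r))\le r^\delta$ uniformly for small $r$.

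Take $j=2QM/\delta$ and $J=\lceil2Qj/\chi\rceil$. Consider the event
$$z_M\in\Gamma_{\mathbf X},\qquad P^M\big(z_0,B(z_M,e^{-Qj})\big)\le e^{-\eta M/2}.$$
If $z_M$ and $\mathbf X$ were conditionally independent given $z_0$, this event would have probability at most $e^{-\eta M/2}$, by (4.2). By (4.5) and the data processing inequality, its true probability is at most $(o(M)+\ln2)/(\eta M/2)$, which tends to zero.

Since $z_M\in\Gamma_{\mathbf X}$ with probability tending to one, it follows that $N_M(z,Qj)\le4e^{\eta M/2}$ on a subset of $E$ of measure at least $1/2$, for large $M$.

This subset contains at least $\frac12e^{\delta j}=\frac12e^{2QM}$ points that are $e^{-j}$-separated. Since $E$ is bounded, some $k+1$ of them lie in an interval of length $e^{-QM}$. This contradicts Lemma 4.1. ∎

### 4.2 Causal solutions

**Result 4.2.** If $\bar h=h$, then $\nu$ is purely atomic.

*Proof.* By Egorov's theorem, choose $E\subset E_0$ of positive measure on which the $P_z$-probabilities used in Steps 1 and 2 tend to one uniformly, for each $\varepsilon$ in a sequence tending to zero.

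*Step 1: $E$ is thin.* At most $e^{(h+\varepsilon)M}$ words of length $M$ have stationary probability at least $e^{-(h+\varepsilon)M}$. By (2.6) and (4.2), each $z\in E$ belongs to $\Gamma_u$ for at least $\frac12e^{(h-\varepsilon)M}$ of these words.

Points more than $e^{-\chi M/2}$ apart use different words, so $E$ contains at most $2e^{2\varepsilon M}$ such points. Since $\varepsilon$ is arbitrary, $E$ is covered by $e^{o(M)}$ intervals of length $e^{-QM}$.

*Step 2: a bound at all fine scales.* Let $\nu_u=(F_u)_*(p_u\nu)$ and $f_u=d\nu_u/d\nu$. For $u=X_0\dots X_{M-1}$ we have $f_u(z_M)=\prod_{t<M}f_{X_t}(z_{t+1})$. Since $z_1$ is a function of $X_1,X_2,\dots$,
$$E[-\ln f_{X_0}(z_1)]=H(X_0\mid z_1)\ge H(X_0\mid X_1,X_2,\dots)=h.$$
So $f_u(z_M)\le e^{-(h-\varepsilon)M}$ eventually.

Let $f_u^*(y)=\sup_r\nu_u(B(y,r))/\nu(B(y,r))$. The maximal inequality on the line gives $\nu(f_u^*>t)\le2\nu_u(\mathbb R)/t$. Summing over $u$,
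$$\Pr\big(f_u(z_M)\le e^{-(h-\varepsilon)M},\ f_u^*(z_M)>e^{-(h-2\varepsilon)M}\big)\le2e^{-\varepsilon M}.$$
Apply the Borel–Cantelli lemma, (2.2) and (2.6). Almost surely, for all large $M$ and all $j\ge QM$, we obtain
$$\nu(B(z_M,e^{-j}))\ge e^{(h-2\varepsilon)M}\nu_u(B(z_M,e^{-j}))\ge e^{-4\varepsilon M}\nu(B(z_0,e^{-2j})).$$
Here we used $Q\ge2+2\ln b$, which holds by the construction in Appendix A.2.

Write $\ell_z(j)=-\ln\nu(B(z,e^{-j}))$ and take $\varepsilon\le\eta/10$. For $z\in E$, large $M$ and $j\ge QM$,
$$\ell_z(2Qj)<\eta M/2\ \Longrightarrow\ N_M(z,Qj)<e^{\eta M}.\tag{4.6}$$

*Step 3: iteration.* For large $R$ and any $j>0$, put $M=\lceil6QR/\eta\rceil$ and
$$D(j,R)=\{z\in E:\ell_z(j)\ge R,\ \ell_z(2Qj)<3QR\}.$$
An $e^{-j}$-separated subset of $D(j,R)$ has at most $k$ points in any interval of length $e^{-QM}$. This is trivial for $j<QM$, and otherwise follows from (4.6) and Lemma 4.1. By Step 1,
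$$\nu(D(j,R))\le k\,e^{o(R)}e^{-R}\le e^{-R/2}.$$

Suppose $\nu$ has no atoms. Choose $R$ large, and then $j$ so large that $\ell_z(j)\ge R$ on half of $E$. Remove the sets $D((2Q)^ij,(3Q)^iR)$ for $i\ge0$. A set of positive measure remains, on which
$$\ell_z((2Q)^ij)\ge(3Q)^iR\quad\text{for all }i.$$
This contradicts (2.8). So $\nu$ has atoms. They form an absorbing set, which has full measure by ergodicity. ∎

### 4.3 Excluding atomic solutions

**Result 4.3.** For fixed $(a,\beta)$, atomic ergodic laws with $\chi>0$ can occur only for $a_0$ in a countable set that does not depend on $n$.

*Proof.* For each word $u$, the implicit function theorem shows that
$$\{(a_0,z):F_u(z)=z,\ |F_u'(z)|>1\}$$
is covered by countably many graphs of analytic functions $z(a_0)$ on open intervals. For each graph and each pair of words $w,w'$, the function $a_0\mapsto F_w(z(a_0))-F_{w'}(z(a_0))$ either vanishes identically or has countably many zeros. Exclude the union of these countable zero sets.

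Suppose that an atomic ergodic law with $\chi>0$ exists at a remaining value of $a_0$. Its set of atoms $\mathcal A$ is a positive recurrent class, closed under every $F_x$. Since $S_t\to\infty$, some atom lies on one of the graphs.

Every coincidence among the images of this atom persists along the graph. Hence
$$v\big(F_w(z(a_0))\big)=\frac{d}{da_0}\big[F_w(z(a_0))\big]$$
is a well-defined function on $\mathcal A$, and it satisfies
$$v(F_x(y))=1+g'(y)v(y)\quad\text{for all }x.\tag{4.7}$$

We claim that $v$ is bounded on bounded sets. Otherwise, take bounded starting points $y$ with $|v(y)|=R^2\to\infty$. Let $\tau$ be the first time at which $|v(z_t)|\le R$. It has finite mean for large $R$, and (4.7) gives
$$S_\tau\le-\ln R+\tau/R .$$
By (2.5), $E\sum_{t<\tau}V(z_t)\le CE\tau$, with $q>1$. Hence $\ln R\le CE\tau$, and so $E\tau\to\infty$.

The normalized occupation measures up to time $\tau$ therefore have an invariant limit point. By uniform integrability, this limit gives $\ln|g'|$ a nonpositive integral. One of its ergodic components then has a nonpositive exponent, contrary to Results 3.2 and 3.3. This proves the claim.

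Take $L$ large and $\kappa$ as in Appendix A.1. By the steering properties there, some atom has two successors $y$ and $y+|a|$ in $[L,L+2|a|]$. By (4.7), $v(y)=v(y+|a|)$.

Continue the orbit $y_1=y,y_2,\dots$ with $y_i\in[(1+\kappa)L,(1+2\kappa)L]$ for all $i\ge2$. Since $v$ stays bounded along it and $1/g'(y)=(1+e^{-y})/\beta$, iteration of (4.7) gives
$$v(y)=-\sum_{i\ge1}\frac1{g'(y_1)\cdots g'(y_i)}=-\frac{1+e^{-y}}{\beta-1}+O(e^{-(1+\kappa)L}).$$
The same formula holds at $y+|a|$. For large $L$ the two values differ, a contradiction. ∎

## 5. Conclusion

For $\alpha_1\ne0$, the softplus negative binomial INGARCH(1,1) model has a stationary solution exactly when $E\ln(\alpha_1G+\beta_1)^+<0$. For all but countably many intercepts this solution is unique and ergodic, however large $|\beta_1|$ is. We have not determined whether atomic solutions with a positive exponent ever occur, and they are the only possible obstruction to uniqueness. Mixing rates and higher orders are not treated here.

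## Appendix A

Case (F) is assumed throughout.

### A.1 Small displacements and density of orbits

Fix $\kappa>0$ with $1+2\kappa<b(1-\kappa)$. For large $L$ we have two steering properties.

**(S1)** If $y\in[(1-\kappa)L,2bL]$, then every point of $g(y)+a\mathbb Z$ in $[-L,(1+2\kappa)L]$ equals $F_x(y)$ for some $x\asymp L$. By Stirling's formula, $p_x(y)\ge1/(CL)$.

**(S2)** Uniformly for $z$ in a compact set, there is a word $w$ of length $O(\ln L)$ with
$$F_w(z)\in[L,2bL],\qquad p_w(z)\ge e^{-o(L)},\qquad \big|\ln|F_w'(z)|\big|=O(\ln L).$$

To obtain (S2) when $\beta>1$, use zeros until the orbit exceeds $L$. Each has probability at least $L^{-C}$. When $\beta<-1$, jump to $[\sqrt L,\sqrt L+a]$ and then to $[L,L+a]$. Each jump has probability at least $e^{-C\sqrt L}$.

**Lemma A.1.** Let $K$ be compact and $\varepsilon>0$. There is $c_\varepsilon>0$ such that, for all small $\Delta=e^{-L}$ and all $z\in K$, there are disjoint pairs $(u,\tilde u)$ of words of a common length $M\le\varepsilon L$ with $\sum\min(p_u(z),p_{\tilde u}(z))\ge\Delta^\varepsilon$. For each pair, $F_u(z)$ and $F_{\tilde u}(z)$ lie in $[-1,|a|+1]$, and
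$$F_{\tilde u}(z)-F_u(z)=\theta\Delta F_u'(z),\qquad c_\varepsilon\le|\theta|\le\tfrac12,\qquad F'_{\tilde u}(z)/F_u'(z)=1+O(\Delta^{1/2}).$$

*Proof.* Let $k=\lceil\varepsilon'L\rceil$, with $\varepsilon'$ small, and let $H$ be a large integer depending on $\varepsilon'$. The $(H+1)^{k+1}$ sums $\sum_{i=0}^kd_i\beta^{-i}$ with $0\le d_i\le H$ lie in an interval of length $CH$. So two of them differ by at most $e^{-3L}b^{-k}$. Subtracting and shifting indices, we obtain integers $d_i$ with
$$|d_i|\le H,\qquad d_0\ne0,\qquad\Big|\sum_{i=0}^kd_i\beta^{-i}\Big|\le e^{-3L}.$$

Take $w$ from (S2) and put $y_0=F_w(z)$. Let $L_1=L-\ln|F_w'(z)|+C_1$, with $C_1$ chosen below. Consider the words $u=wx_0\dots x_k$ whose orbits $y_{i+1}=F_{x_i}(y_i)$ satisfy
$$y_1\in[L_1,L_1+|a|),\qquad y_2,\dots,y_k\in[(1+\kappa)L,(1+\tfrac32\kappa)L],\qquad y_{k+1}\in[0,|a|).$$
Obtain $\tilde u$ by replacing each $x_i$ with $x_i+d_i$. The pairs are disjoint, because $x_0$ is fixed and $d_0\ne0$.

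Write the orbit of $\tilde u$ as $y_i+\delta_i$, and put $e_i=s(-y_i-\delta_i)-s(-y_i)$, so that $e_0=0$. Property 1 gives
$$\delta_{j+1}=\beta^j\sum_{i\le j}\beta^{-i}(ad_i+\beta e_i).$$
If $b^k\le e^{L/2}$, induction shows that $|\delta_j|\le|a|H/(b-1)+1$. Since $\delta_1=ad_0$, we have $|e_1|\asymp e^{-L_1}$, with constants depending on $H$. For $2\le i\le k$ we have $e_i=O(e^{-(1+\kappa)L})$. Hence $\delta_{k+1}=\beta^ke_1(1+o(1))$.

Both $F_u'(z)$ and $F'_{\tilde u}(z)$ equal $F_w'(z)\beta^{k+1}(1+O(\Delta^{1/2}))$. A large constant $C_1$ therefore gives the bounds on $\theta$.

There are at least $(L/C)^{k-1}$ pairs. By (S1), each of their words has probability at least $e^{-o(L)}(CL)^{-k-1}$, where $C$ does not depend on $H$. Taking $\varepsilon'$ small completes the proof. ∎

**Lemma A.2.** For every $z$, the set $\{F_u(z):u\text{ a word}\}$ is dense in $\mathbb R$.

*Proof.* By (S1) and (S2) we may start in $[0,|a|]$. Apply Lemma A.1 with $K=[-2,|a|+2]$ and $\varepsilon\ln b\le\frac12$.

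Suppose that $N$ reachable points of $K$ have consecutive gaps in $\Delta\,[c_\varepsilon-o(1),\frac12+o(1)]$, with $\Delta\to0$. On this cluster, $F_u$ and $F_{\tilde u}$ are affine up to a relative error $o(1)$, and they differ by the translation $\theta\Delta F_u'$.

The $F_u$-image, together with one extreme point of the $F_{\tilde u}$-image, is then such a cluster of $N+1$ points, at scale $\Delta|F_u'|\le\Delta^{1/2}$. By induction, arbitrarily small clusters of this kind exist for every $N$.

Fix a large $L$. Move one point of the cluster to $[L,L+|a|]$ and keep it there, applying the same letters to all points, until the diameter first exceeds $|a|$. The diameters grow geometrically, so the distortion is bounded independently of $N$. One more step, with all the letters allowed by (S1), gives a $C/N$-dense subset of $[-L/2,L/2]$. ∎

### A.2 Separation of words

Call $(u,z)$ *$R$-regular* if $u$ has at least three letters, its last three letters are at most $R$, $|F_u(z)|\le R$, and $B(F_u(z),1/R)\subset F_u(\mathbb R)$.

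**Lemma A.3.** For every $R$ there is $k$ with the following property. Let $(u,z^0)$ and $(\tilde u,z^0)$ be $R$-regular, with different last letters. If the points $y_i=F_u(z^i)$, $0\le i\le k$, have mutual distances in $[r,1/k]$, then
$$\max_i|F_u(z^i)-F_{\tilde u}(z^i)|\ge r^k.$$

*Proof.* Suppose there are counterexamples for $k\to\infty$, and write $\tilde y_i=F_{\tilde u}(z^i)$. Pass to a subsequence along which $y_0\to y$ and the last three letters of both words are fixed. The functions
$$\Psi_k=F_u'(z^0)(F_u^{-1}-z^0),\qquad\tilde\Psi_k=F'_{\tilde u}(z^0)(F_{\tilde u}^{-1}-z^0)$$
are normalized and univalent on $\Sigma\cup(y-\frac1{2R},y+\frac1{2R})$, where $\Sigma=\{0<|\Im\zeta|<\pi b\}$. By Koebe's theorem, we may assume that they converge to univalent functions $\Psi$ and $\tilde\Psi$.

We have $\tilde\Psi_k(\tilde y_i)=\sigma_k\Psi_k(y_i)$, where $\sigma_k=F'_{\tilde u}(z^0)/F_u'(z^0)$. Taking $i=1$ shows that $\sigma_k\to1$. The function $\sigma_k\Psi_k-\tilde\Psi_k$ is $O(r^k)$ at every $y_i$. Its divided difference of any fixed order $l$ is therefore $O(r^{k-l})$, which tends to zero. So all derivatives of $\Psi-\tilde\Psi$ vanish at $y$, and $\Psi=\tilde\Psi$.

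We now show that $\Psi$ determines the last letter $x$. Let $w$ consist of the last three letters of $u$. The same compactness argument gives $\Psi=\Xi\circ F_w^{-1}$, with $\Xi$ univalent on $\Sigma$. Put $q_x=a_0+ax$.

If $\xi=q_x-\beta t$ with $t>0$, then $F_x^{-1}$ continues analytically across $\xi$ from above, with value $\ln(1-e^{-t})\pm i\pi$. This value lies in $\Sigma$ because $b>1$. So $\Psi'(\xi+i\varepsilon)$ stays bounded as $\varepsilon\downarrow0$.

At $q_x$ itself, $F_x^{-1}(q_x+i\varepsilon)=\ln\varepsilon+O(1)$, and the derivative has order $1/\varepsilon$. For nonreal $\zeta$ in the strip of Property 3:

- as $\Re\zeta\to-\infty$, we have $s^{-1}(\zeta)\to\pm i\pi\in\Sigma$ and $|(s^{-1})'(\zeta)|\sim e^{\Re\zeta}$;
- as $\Re\zeta\to+\infty$, we have $s^{-1}(\zeta)=\zeta+o(1)$ and $(s^{-1})'(\zeta)\to1$.

Apply one more inverse map if $\beta>1$, and two more if $\beta<-1$. The remaining factor of $\Psi$ is univalent near $\pm i\pi$. Hence $|\Psi'(q_x+i\varepsilon)|$ has order $\varepsilon^{1/b-1}$ or $\varepsilon^{1/b^2-1}$, respectively, and is unbounded.

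For two different letters, one of the two points $q_x$ lies on the half-line $\{q_x-\beta t:t>0\}$ of the other. So $\Psi\ne\tilde\Psi$, a contradiction. ∎

*Proof of Lemma 4.1.* Define the *pattern* of $u=x_0\dots x_{M-1}$ at $z$ by replacing $x_{t-1}$ with a star whenever $(u|t,z)$ is $R$-regular.

Given $\varepsilon>0$, (4.1) and the ergodic theorem allow us to choose $R$ so that the following holds almost surely for large $M$. At most $\varepsilon M$ letters are unstarred, and these letters satisfy $\sum\ln(1+x_t)\le\varepsilon M$.

Since $\sum_x(1+x)^{-2}<2$, the number of such patterns is at most $(2e^2)^{\varepsilon M}\sum_{i\le\varepsilon M}\binom Mi$. Fix $\varepsilon$ so that this is at most $e^{hM/8}$. Take $k$ from Lemma A.3, and put
$$Q=2k+2+2\ln b,\qquad\eta=h/(2k+2).$$

Let $\mathcal U(z)$ be the set of words that have such a pattern at $z$ and satisfy
$$p_u(z)\le e^{-3hM/4},\qquad|F_u'(z)|\ge1,\qquad\max_tx_t\le e^M .$$
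By Egorov's theorem, there is a set $E_0$ with $\nu(E_0)>3/4$ on which $P_z(\mathcal U(z))\ge\frac12$ for all large $M$.

Now let $z^0,\dots,z^k$ be as in the lemma, and fix covers that realize the numbers $N_M(z^i,Qj)$. For $u\in\mathcal U(z^0)$, the bound (2.2) applies between $z^0$ and every $z^i$. So the words of $\mathcal U(z^0)$ that send every $z^i$ into its cover have $P_{z^0}$-probability at least $\frac12-\frac{2(k+1)}{8k+8}=\frac14$. There are at least $\frac14e^{3hM/4}$ of them.

We claim that each of these words is determined by its pattern and by the $k+1$ intervals it hits. Suppose that two different words $u$ and $\tilde u$ share these data, and let $x_{t-1}$ be the last letter at which they differ. Then $(u|t,z^0)$ and $(\tilde u|t,z^0)$ are both $R$-regular.

Along the orbits of the $z^i$, every prefix and suffix of either word has derivative at least $\frac12b^{-M}$ in absolute value. Hence the points $F_{u|t}(z^i)$ have mutual distances in $[e^{-2j},1/k]$. Applying (2.1) to the common suffix gives
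$$|F_{u|t}(z^i)-F_{\tilde u|t}(z^i)|\le2b^Me^{-Qj}<e^{-2jk},$$
contrary to Lemma A.3. This proves the claim.

It follows that $\frac14e^{3hM/4}\le e^{hM/8}\prod_iN_M(z^i,Qj)$. For large $M$, one of the $k+1$ factors is therefore at least $e^{\eta M}$. ∎
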